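\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{axiom}{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\ }

\title{History-Dependent Recursive Preferences\\ without Certainty-Equivalent Richness}
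\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haskell (2026) represents history-dependent preferences in a finite-horizon Markov decision process by time and risk aggregators. He assumes six axioms and a richness condition that postulates a continuous certainty equivalent. We remove the richness condition. For continuous preferences with finitely many shocks and a compact consumption set, over a finite or infinite horizon, one ordinal congruence axiom is necessary and sufficient for the representation. The characterization applies to full histories, to the canonical preference-augmented state, and to any prescribed belief and taste coordinates. We also show that the infimal one-step error of a recursive model is exactly half the supremum of the margins that can be sustained along arbitrarily long chains of revealed improvements. If the consumption set is connected, no continuation problem is trivial, some shock is essential, and extreme continuation utilities are aligned across shocks, then dynamic consistency and weak separability alone are necessary and sufficient. Without alignment, no family of finitely refutable axioms characterizes the model. Under standard feasibility conditions, the Bellman recursion extends to the infinite horizon.
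\end{abstract}

\section{Introduction}

We ask which history-dependent preferences in a Markov decision process can be written as
\[
U_t(k,f)=W_t\bigl(k,c,M_t(k,\tilde u)\bigr).
\]
Here $k$ is the history or a summary of it, $f$ is a plan with current consumption $c$, and $\tilde u$ lists the continuation utilities of $f$ after each possible shock. The risk aggregator $M_t$ reduces this list to a number, and the time aggregator $W_t$ combines that number with consumption. Both are continuous, and monotone in continuation utility.

Haskell \cite[Theorems 3.7 and 4.12]{haskell} obtains this form over a finite horizon, first on full histories and then on a minimal preference-augmented (PA) state. In addition to six axioms, he assumes \emph{certainty-equivalent richness}. That assumption supplies a continuous risk aggregator on the attainable vectors, and it requires each plan to be indifferent to one whose continuation utility does not depend on the shock. The second requirement is severe. When every shock matters, it forces the best continuation utility to be the same after all shocks, and likewise the worst. We determine exactly when the representation exists.

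\subsection{Contributions}

Throughout, the set of shocks is finite, the consumption set is compact, and preferences are continuous weak orders.

\textit{Exact characterization.} A recursive representation exists if and only if preferences satisfy one ordinal axiom, risk congruence (Theorem~\ref{thm:main}). This axiom replaces richness together with dynamic consistency, compensated monotonicity and weak separability. The horizon may be infinite. The theorem covers full histories and the canonical PA state, and it also decides whether the two aggregators can be confined to given belief and taste coordinates.

\textit{Distance from the model.} For a fixed utility scale, the infimal uniform error in the one-step recursion equals half of an index defined by finite chains of comparisons (Theorem~\ref{thm:distance}). With unrestricted aggregators, connected consumption and nontrivial continuation problems, the index vanishes exactly when there are no revealed cycles. If there are also only two shocks, dynamic consistency and weak separability make it vanish (Theorem~\ref{thm:cycles}). With three shocks they do not.

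\textit{Weak separability.} For connected consumption, we give three conditions (nontriviality, an essential shock, and alignment) under which dynamic consistency and weak separability are necessary and sufficient for both of Haskell's representations (Theorem~\ref{thm:aligned}). This covers state-dependent habit models in which richness fails. None of the three conditions can be dropped. Without alignment there is a preference that satisfies all six of Haskell's axioms, agrees with a recursive preference on every finite set, and is not recursive (Proposition~\ref{prop:sharp}).

\textit{Infinite horizon.} With continuous Markov feasibility constraints, the Bellman recursion and its verification theorem hold over an infinite horizon. Unrestricted aggregators can be chosen so that the utility and Bellman recursions each have exactly one solution (Theorem~\ref{thm:dp}).

\subsection{Related Literature}

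Our results connect four lines of work: (i) recursive preferences; (ii) revealed preference; (iii) separability and approximation; and (iv) dynamic programming without contractions.

\emph{Recursive preferences.} The recursive form goes back to Koopmans \cite{koopmans}, Kreps and Porteus \cite{kp}, and Epstein and Zin \cite{ez}. Johnsen and Donaldson \cite{jd} derive from time consistency a single aggregator of consumption and the vector of continuation utilities. Bommier et al.\ \cite{bkl} and Marinacci et al.\ \cite{mps} characterize monotone recursive preferences in settings where deterministic streams provide certainty equivalents. The closest work is Haskell \cite{haskell}, from whom we take the primitives, the two classes of aggregators and the canonical quotient. His conditions are sufficient but not necessary, and he lists the infinite horizon as a possible extension.

\emph{Revealed preference.} Congruence axioms originate with Richter \cite{richter}. Nishimura et al.\ \cite{noq} prove a version of Richter's theorem for continuous utility. Our axiom adapts this idea to continuation vectors, and the tool behind it is Levin's theorem on closed preorders \cite{levin}. Closing a relation under both transitivity and limits also underlies Auslander's work on Lyapunov functions \cite{auslander}. Reny \cite{reny} shows that infinite demand data without cycles may have no continuous rationalization. The contrast between two and three shocks parallels the results of Rose \cite{rose} and Gale \cite{gale} on two and three goods.

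\emph{Separability and approximation.} On a product domain, separable preferences have a nested representation \cite{gorman}. Here consumption changes the set of attainable continuation vectors, so the domain is not a product. Chateauneuf and Wakker \cite{cw} study the resulting gap between local and global representations in the additive case. Our distance formula is related to the formula for uniform isotone approximation \cite{ubhaya} and to the path formula of Diliberto and Straus \cite{ds}. In our problem the inner function is itself unknown.

\emph{Dynamic programming.} Bounding a plan by its best and worst tails is the biconvergence method of Streufert \cite{streufert} and Ozaki and Streufert \cite{os}, and our proof of Theorem~\ref{thm:dp} follows it. Bloise et al.\ \cite{blv} trace multiple Bellman solutions to multiple utilities for a given aggregator. We start from preferences, and can therefore select an aggregator for which neither multiplicity occurs.

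\subsection{Organization}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:rep} states the characterization. Section~\ref{sec:distance} measures departures from it. Section~\ref{sec:aligned} treats weak separability, and Section~\ref{sec:dp} treats optimization. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes. The appendices prove the theorems and propositions.

\section{Preliminaries}
\label{sec:prelim}

Let $\cS$ be a nonempty finite set of shocks, which are also the physical states. For $u,w\in\R^\cS$, we write $u\le w$ and $u\ll w$ for weak and strict inequality in every coordinate. A \emph{box} is a set $[a,b]=\{u:a\le u\le b\}$ with $a\le b$. The constant vector with value $v$ is $\bv$, and $x^\pm=\max\{\pm x,0\}$. A preorder is a reflexive and transitive relation. It is \emph{closed} if its graph is closed.

\subsection{Plans}

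The horizon is $T\in\{1,2,\ldots\}\cup\{\infty\}$, and dates are the integers $0\le t\le T$. Consumption lies in a nonempty compact metric space $\cC$. In \cite{haskell}, $T$ is finite and $\cC$ is an interval. Histories and plans at date $t$ form the spaces
\[
\cH_t=\{\bar s_0\}\times(\cC\times\cS)^t,\qquad \cF_t=\prod_{0\le j\le T-t}\cC^{\cS^j},
\]
where $\bar s_0$ is a fixed initial state. Both are compact and metrizable in the product topology. For $t<T$ we write a plan as $f=(c,f_+)$, with $c\in\cC$ and $f_+\in\cF_{t+1}^\cS$. A pair $(h,f)$ is a \emph{life path}.

\subsection{Preferences}

A \emph{grand preference} $\cP=\{\succeq_t\}$ consists of a relation on $\cH_t\times\cF_t$ for each date. The following axiom is maintained throughout.

\begin{axiom}[Continuous weak order]
\label{ax:order}
Each $\succeq_t$ is complete and transitive, and has closed upper and lower contour sets.
\end{axiom}

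A \emph{compatible utility system} is a family $\bU=\{U_t\}$ of continuous functions such that $U_t$ represents $\succeq_t$. By Theorem~\ref{thm:debreu}, one exists exactly when Axiom~\ref{ax:order} holds. Haskell also specifies a terminal value on $\cH_T\times\cC$, and his terminal compatibility axiom says that it is an admissible choice of $U_T$. Our results hold for every compatible system, so we need no separate terminal primitive.

\subsection{State Systems}

\begin{defn}[State system]
A \emph{state system} is a family of continuous surjections $\sigma_t:\cH_t\to\cK_t$ onto compact metric spaces such that $\sigma_t(h)=\sigma_t(h')$ implies:

(i) $h$ and $h'$ end in the same physical state;

(ii) $(h,f)\sim_t(h',f)$ for all $f\in\cF_t$;

(iii) if $t<T$, then $\sigma_{t+1}(h,c,s)=\sigma_{t+1}(h',c,s)$ for all $c$ and $s$.
\end{defn}

The identity maps give the \emph{full-history} system. For the \emph{canonical PA} system, identify $h$ and $h'$ when they end in the same physical state and $((h,e),f)\sim_{t+n}((h',e),f)$ for all dates $t+n\ge t$, all $e\in(\cC\times\cS)^n$ and all $f\in\cF_{t+n}$. For finite $T$ this is the equivalence of \cite[Definition 4.6]{haskell}, with its recursion unrolled. It is defined by equalities between continuous functions, so it is closed, and its quotient is compact and metrizable by Theorem~\ref{thm:quotient}. Conditions (i)--(iii) are immediate. Iterating (iii) and applying (ii) shows that every state system refines the canonical one.

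On any state system, Theorem~\ref{thm:quotient} shows that
\[
U_t(\sigma_t(h),f)=U_t(h,f),\qquad \Gamma_t(\sigma_t(h),c,s)=\sigma_{t+1}(h,c,s)
\]
define continuous utilities and transitions. We also call $(k,f)\in\cK_t\times\cF_t$ a life path. If $t<T$ and $f=(c,f_+)$, its \emph{continuation vector} is
\[
\tilde u(k,f)=\bigl(U_{t+1}(\Gamma_t(k,c,s),f_+(s))\bigr)_{s\in\cS}.
\]
Put $\underline U_t(k)=\min_fU_t(k,f)$ and $\overline U_t(k)=\max_fU_t(k,f)$. The least and greatest continuation vectors at $(k,c)$ have coordinates
\[
a_s(k,c)=\underline U_{t+1}(\Gamma_t(k,c,s)),\qquad b_s(k,c)=\overline U_{t+1}(\Gamma_t(k,c,s)).
\]
All of these functions are continuous. If $\cC$ is connected, then so is $\cF_{t+1}$, and the continuation vectors at $(k,c)$ fill the box $B(k,c)=[a(k,c),b(k,c)]$.

\begin{defn}[Coordinates]
\emph{Belief and taste coordinates} on a state system are continuous surjections $y_t:\cK_t\to\cY_t$ and $z_t:\cK_t\to\cZ_t$ onto compact metric spaces. They are \emph{unrestricted} if both are the identity.
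\end{defn}
\noindent
The coordinates specify the information available to each aggregator. Either may include the physical state.

\section{Recursive Representation}
\label{sec:rep}

Fix a state system, coordinates, and a compatible utility system. We state the axioms, define the representation, and then give the characterization.

\subsection{Axioms}

We first restate two of Haskell's axioms in terms of continuation vectors. Each applies to all $t<T$ and $k\in\cK_t$, and neither depends on the choice of state system or of $\bU$.

\begin{axiom}[Dynamic consistency]
\label{ax:dc}
If $f$ and $g$ begin with the same consumption and $\tilde u(k,f)\le\tilde u(k,g)$, then $U_t(k,f)\le U_t(k,g)$.
\end{axiom}

\begin{axiom}[Weak separability]
\label{ax:ws}
Let $f,g$ begin with $c$ and let $f',g'$ begin with $c'$. If $\tilde u(k,f)=\tilde u(k,f')$ and $\tilde u(k,g)=\tilde u(k,g')$, then $U_t(k,f)\le U_t(k,g)$ if and only if $U_t(k,f')\le U_t(k,g')$.
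\end{axiom}

Dynamic consistency at date $t$ lets us write
\begin{equation}
\label{eq:F}
U_t(k,f)=F(k,c,\tilde u(k,f)),
\end{equation}
with $F$ nondecreasing in its last argument. By Theorem~\ref{thm:quotient}, $F$ is continuous on the compact set of attainable triples. With $U_T$ as terminal value, Haskell's six axioms amount to Axioms~\ref{ax:order}--\ref{ax:ws} and \emph{compensated monotonicity}, which says that $F$ is strictly increasing in $c$.

Weak separability only compares two rankings of the same pair of vectors. Our axiom also accounts for chains of comparisons and their limits. Fix $t<T$ and let $I_t=[\min U_{t+1},\max U_{t+1}]$. A \emph{prospect} is an element of $\cY_t\times I_t^\cS$. A life path $\omega=(k,(c,f_+))$ has prospect $p(\omega)=(y_t(k),\tilde u(\omega))$ and \emph{context} $\zeta(\omega)=(z_t(k),c)$.

\begin{defn}[Revealed risk order]
(i) \emph{Dominance}: $(y,u)\sqsubseteq(y',u')$ if either $y=y'$ and $u\le u'$, or $\max_su_s\le\min_su'_s$.

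(ii) \emph{Revealed improvement}: $p\lhd q$ if there are life paths $\omega,\omega'$ with the same context such that $p(\omega)=p$, $p(\omega')=q$ and $U_t(\omega)<U_t(\omega')$.

(iii) The relation $\sqsubseteq^*$ is the smallest closed preorder on prospects that contains $\sqsubseteq$ and $\lhd$.
\end{defn}
\noindent
Dominance is itself a closed preorder. The relation in (iii) exists because an intersection of closed preorders is a closed preorder.

\begin{axiom}[Risk congruence]
\label{ax:rc}
At each date $t<T$, the relation $q\sqsubseteq^*p$ fails whenever $p\lhd q$, and whenever $p=(y,\bv)$ and $q=(y,\bv')$ with $v<v'$.
\end{axiom}
\noindent
In words, reasoning by transitivity and continuity never undoes a revealed improvement or a sure gain.

\subsection{Recursive Structure}

A \emph{time aggregator} is a continuous function $W_t:\cZ_t\times\cC\times\R\to\R$ that is nondecreasing in its last argument. A \emph{risk aggregator} is a continuous function $M_t:\cY_t\times\R^\cS\to\R$ that is nondecreasing in its vector argument and satisfies $M_t(y,\bv)=v$. It follows that $\min_su_s\le M_t(y,u)\le\max_su_s$, so $M_t$ is nondecreasing for $\sqsubseteq$.

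\begin{defn}[Recursive representation]
A \emph{recursive representation} of $\bU$ is a family of time and risk aggregators such that, for all $t<T$, $k\in\cK_t$ and $f=(c,f_+)\in\cF_t$,
\begin{equation}
\label{eq:rec}
U_t(k,f)=W_t\bigl(z_t(k),c,M_t(y_t(k),\tilde u(k,f))\bigr).
\end{equation}
With unrestricted coordinates, it is \emph{tight} if $\underline U_t(k)\le W_t(k,c,v)\le\overline U_t(k)$ for all arguments.
\end{defn}

For finite $T$, Eq.~\eqref{eq:rec} generates $\bU$ backward from $U_T$. With unrestricted coordinates it is the conclusion of \cite[Theorem 3.7]{haskell} on full histories and of \cite[Theorem 4.12]{haskell} on the canonical PA system. (The additional canonical state used there at date $T+1$ is just the value of $U_T$.) With general coordinates it is the separated form of \cite[Section 6]{haskell}.

\subsection{Main Result}

\begin{thm}[Characterization]
\label{thm:main}
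Let $T\le\infty$, let $\cP$ satisfy Axiom~\ref{ax:order}, and fix any state system with any belief and taste coordinates. Whether Axiom~\ref{ax:rc} holds does not depend on the compatible utility system, and the following are equivalent.

(i) $\cP$ satisfies Axiom~\ref{ax:rc}.

(ii) Some compatible utility system has a recursive representation.

(iii) Every compatible utility system has a recursive representation.

\noindent
With unrestricted coordinates, the representation in (iii) can be chosen tight.
\end{thm}

The proof turns $\sqsubseteq^*$ into a normalized risk aggregator and then builds the time aggregator as an explicit upper envelope. No plan needs to attain a constant continuation vector.

By (ii)$\Rightarrow$(i), Haskell's hypotheses imply risk congruence on both of his state systems. Example~\ref{ex:habit} shows that they are strictly stronger. The axiom does depend on the state system: Example~\ref{ex:canonical} has a representation on full histories but none on the canonical PA state.

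\section{Distance from the Recursive Model}
\label{sec:distance}

We now measure how closely Eq.~\eqref{eq:rec} can be satisfied, using only finite sequences of comparisons. Fix $\bU$ and $t<T$.

\subsection{Chains and Cycles}

\begin{defn}[Chain index]
For $\varepsilon>0$, define $p\lhd_\varepsilon q$ as $p\lhd q$, but with $U_t(\omega)+\varepsilon\le U_t(\omega')$. An \emph{$\varepsilon$-chain of length $n\ge1$} is a sequence
\[
p^1\lhd_\varepsilon q^1\sqsubseteq p^2\lhd_\varepsilon q^2\sqsubseteq\cdots\sqsubseteq p^n\lhd_\varepsilon q^n.
\]
The \emph{chain index} $\delta_t$ is the supremum of those $\varepsilon$ for which there are $\varepsilon$-chains of every length, with $\sup\emptyset=0$.
\end{defn}

\begin{defn}[Cycle]
With unrestricted coordinates, a \emph{cycle} at $k\in\cK_t$ consists of $n\ge1$ steps $(k,u^i)\lhd(k,w^i)$ such that $w^i\le u^{i+1}$ for all $i$, where $u^{n+1}=u^1$.
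\end{defn}

The link between chains and cycles uses the following condition, which says that $a(k,c)\ll b(k,c)$ for all $(k,c)$.

\begin{assumption}[Nontriviality]
\label{as:nontrivial}
At every history after date $0$, some plan is strictly preferred to another.
\end{assumption}

\subsection{Main Results}

\begin{thm}[Distance formula]
\label{thm:distance}
Under Axiom~\ref{ax:order}, for any state system and coordinates,
\[
\inf_{W_t,M_t}\ \max_{\omega\in\cK_t\times\cF_t}\bigl|U_t(\omega)-W_t\bigl(\zeta(\omega),M_t(p(\omega))\bigr)\bigr|=\frac{\delta_t}{2},
\]
where the infimum is over all time and risk aggregators.
\end{thm}

\begin{thm}[Vanishing of the index]
\label{thm:cycles}
Suppose Axiom~\ref{ax:order} holds and the coordinates are unrestricted.

(i) The index $\delta_t$ is the same on every state system.

(ii) If $\cC$ is connected and Assumption~\ref{as:nontrivial} holds, then $\delta_t=0$ if and only if there is no cycle at any $k\in\cK_t$.

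(iii) If, in addition to the hypotheses of (ii), $|\cS|=2$ and Axioms~\ref{ax:dc} and~\ref{ax:ws} hold, then $\delta_t=0$.
\end{thm}
\noindent
Thus passing to the canonical PA state never increases the infimal error, although it can prevent the infimum from being attained. Example~\ref{ex:three} shows that (iii) fails with three shocks.

\section{When Weak Separability Suffices}
\label{sec:aligned}

This section identifies environments in which risk congruence reduces to Axioms~\ref{ax:dc} and~\ref{ax:ws}. The coordinates are unrestricted.

\subsection{Assumptions}

\begin{assumption}[Essential shock]
\label{as:essential}
For each $t<T$ and $h\in\cH_t$ there is a shock $s$ with the following property. For every $c$, and all tails $f_+,g_+$ that agree off $s$,
\[
((h,c,s),f_+(s))\succ_{t+1}((h,c,s),g_+(s))\quad\Longrightarrow\quad(h,(c,f_+))\succ_t(h,(c,g_+)).
\]
\end{assumption}

\begin{assumption}[Alignment]
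\label{as:aligned}
For each $t<T$ and $h\in\cH_t$, each of the sets $\{a(h,c):c\in\cC\}$ and $\{b(h,c):c\in\cC\}$ is totally ordered by $\le$.
\end{assumption}

Both assumptions are ordinal. Alignment says that a change in current consumption cannot raise the best continuation utility after one shock and lower it after another, and likewise for the worst. It holds if consumption does not affect future utility, or if higher consumption always lowers future utility, or if it always raises it. The ranges of utility after different shocks may be different or even disjoint.

\subsection{Main Result}

\begin{thm}[Aligned environments]
\label{thm:aligned}
Let $T\le\infty$ and let $\cC$ be connected. Suppose $\cP$ satisfies Axiom~\ref{ax:order} and Assumptions~\ref{as:nontrivial}, \ref{as:essential} and~\ref{as:aligned}. Fix any compatible $\bU$ and any state system, with unrestricted coordinates. Then $\bU$ has a recursive representation if and only if $\cP$ satisfies Axioms~\ref{ax:dc} and~\ref{ax:ws}. The order that $M_t(k,\cdot)$ induces on $\bigcup_cB(k,c)$ is the same in all such representations.
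\end{thm}
\noindent
The proof glues the orders on the boxes $B(k,c)$. Alignment bounds the number of boxes needed for any comparison, uniformly in $k$, and this bound yields joint continuity of the risk aggregator.

\subsection{Sharpness}

When $T=1$ there is a single initial history, and we omit it from $a$, $b$, $B$ and $F$.

\begin{prop}[Failure without alignment]
\label{prop:sharp}
Let $T=1$ and $\cC=[0,1]$, and let $U_1$ be continuous and satisfy Assumption~\ref{as:nontrivial}. Suppose that one coordinate of $a(c)$ is strictly decreasing in $c$ and another is strictly increasing, or that the same is true of $b(c)$. Then there is a continuous $U_0$ such that:

(i) Axioms~\ref{ax:order}--\ref{ax:ws}, compensated monotonicity and Assumption~\ref{as:essential} hold;

(ii) on any finite set of life paths, $(U_0,U_1)$ coincides with a utility system that has a recursive representation;

(iii) $(U_0,U_1)$ has no recursive representation.
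\end{prop}

For instance, one may take two shocks, with $U_1=c_1-c_0$ after the first and $U_1=c_1+c_0$ after the second. The proposition has two consequences. First, in this two-date setting, suppose each $a_s$ and $b_s$ is constant or strictly monotone. Then the remaining hypotheses of Theorem~\ref{thm:aligned} and Axioms~\ref{ax:dc}--\ref{ax:ws} guarantee a representation exactly when alignment holds. Second, call an axiom \emph{finitely refutable} if every violation of it is witnessed by the rankings of finitely many life paths. By (ii), the preference above satisfies every finitely refutable axiom that all recursive preferences satisfy. Hence no family of such axioms can replace Axiom~\ref{ax:rc} in Theorem~\ref{thm:main}.

\section{Dynamic Programming}
\label{sec:dp}

Haskell's finite-horizon Bellman and verification theorems \cite[Theorems 5.4 and 5.5]{haskell} take a representation as input, so they apply to ours in his setting. Here we let $T=\infty$ and fix a recursive representation of $\bU$.

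\begin{assumption}[Markov feasibility]
\label{as:feasible}
Feasible consumption at $h\in\cH_t$ is $\cA_t(\sigma_t(h))$, where $\cA_t:\cK_t\rightrightarrows\cC$ is continuous with nonempty compact values.
\end{assumption}

A policy $\varphi$ assigns a feasible consumption to every history. It induces a plan $f^\varphi[h]$ from $h$, and the optimal value is $J_t(h)=\sup_\varphi U_t(h,f^\varphi[h])$. The Bellman operator is
\[
(\cB_tG)(k)=\sup_{c\in\cA_t(k)}W_t\Bigl(z_t(k),c,M_t\bigl(y_t(k),(G(\Gamma_t(k,c,s)))_{s\in\cS}\bigr)\Bigr).
\]
Call $G:\cK_n\to\R$ \emph{admissible} if $\underline U_n\le G\le\overline U_n$. For $n>t$, let $\eta_{t,n}$ be the maximum of $|U_t(k,f)-U_t(k,g)|$ over all $k$ and all plans $f,g$ that agree before date $n$. Uniform continuity of $U_t$ gives $\eta_{t,n}\to0$ as $n\to\infty$.

\begin{thm}[Infinite-horizon Bellman recursion]
\label{thm:dp}
Let $T=\infty$, fix a recursive representation of $\bU$, and suppose Assumption~\ref{as:feasible} holds.

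(i) $J_t=J_t^*\circ\sigma_t$ for a continuous $J_t^*$, and $\|\cB_t\cdots\cB_{n-1}G-J_t^*\|_\infty\le\eta_{t,n}$ for every $n>t$ and admissible $G:\cK_n\to\R$.

(ii) $\{J_t^*\}$ is the only admissible solution of $J_t^*=\cB_tJ_{t+1}^*$. The suprema are attained, and any selection of maximizers induces a policy that is optimal at every history.

(iii) If the representation is tight, then $\{J_t^*\}$ is the only real-valued solution of the Bellman recursion, and $\bU$ is the only real-valued solution of Eq.~\eqref{eq:rec}.
\end{thm}

\section{Examples}
\label{sec:examples}

We first show what richness excludes, and then mark the limits of Theorems~\ref{thm:cycles} and~\ref{thm:aligned}. Coordinates are unrestricted throughout.

\subsection{State-Dependent Tastes}

\begin{prop}[What richness requires]
\label{prop:rich}
Suppose Eq.~\eqref{eq:F} holds, and $F(h,c,u)<F(h,c,u')$ for all attainable $u\le u'$ with $u\ne u'$. If certainty-equivalent richness \cite[Assumption 3.6]{haskell} holds, then $a(h,c)$ and $b(h,c)$ are constant vectors.
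\end{prop}
\noindent
The conclusion is ordinal, so a failure cannot be repaired by rescaling utility.

\begin{example}[Shock-dependent habit]
\label{ex:habit}
Let $T<\infty$ and $\cC=[0,1]$, and let the shocks be i.i.d.\ with full support. A habit stock follows $m_{t+1}=\alpha(s_{t+1})m_t+(1-\alpha(s_{t+1}))c_t$, where $\alpha:\cS\to(0,1)$ is not constant. Let
\[
U_t=\mathbb E\sum_{j=t}^T\beta^{j-t}\nu(c_j-m_j),
\]
with $\beta>0$ and $\nu$ continuous and strictly increasing. For each plan, utility depends on the history only through the stock and is strictly decreasing in it. Hence $a$ and $b$ decrease in $c$, which gives alignment. Final consumption always matters and every shock is essential, so Theorem~\ref{thm:aligned} applies. But the next stock depends on the shock whenever $c\ne m_t$, so $b$ is then not a constant vector and richness fails. This model is specified directly in the taxonomy of \cite[Section 7]{haskell}, yet it lies outside the representation theorems there.
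\end{example}

\subsection{Limits of Weak Separability}

Each of the following examples satisfies all six of Haskell's axioms.

\begin{example}[A cycle with three shocks]
\label{ex:three}
Let $T=1$, $\cS=\{1,2,3\}$, $\cC=[0,2\pi]$ and $\gamma(c)=(\cos c,\sin c,-\cos c-\sin c)$. Take $U_1=\gamma_{s_1}(c_0)+(c_1-\pi)/(4\pi)$, so that $B(c)=\gamma(c)+[-\frac14,\frac14]^3$. On this box let $\vartheta_c(u)\in(c-\frac\pi2,c+\frac\pi2)$ be the polar angle of $(u_1,u_2)$, and set
\[
F(c,u)=c+3(u_1+u_2+u_3)+\vartheta_c(u).
\]
The point $(u_1,u_2)$ has norm above $\frac12$, so the partial derivatives of $\vartheta_c$ are below $2$ in absolute value and $F$ is strictly increasing in $u$. On the convex set $B(c)\cap B(c')$, the difference $\vartheta_c-\vartheta_{c'}$ is a constant multiple of $2\pi$, which is nonnegative if $c>c'$. This gives weak separability and compensated monotonicity. However, for $c<c'\le c+\frac18$ the box $B(c)$ reveals $\gamma(c)\lhd\gamma(c')$. Since $\gamma(0)=\gamma(2\pi)$, there is a cycle, and $\delta_0>0$.
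\end{example}

\begin{example}[No essential shock]
Let $T=1$, $\cS=\{1,2\}$, $\cC=[0,1]$, $U_1=c_1$ and
\[
F(c,u)=c+(u_1+u_2-1)^+-(1-2u_1-u_2)^+.
\]
Nontriviality and alignment hold. For $r\in(0,1)$, the vector $(r,1)$ is revealed better than $(\frac12,\frac12)$, and $(0,1-r)$ is revealed worse than $(\frac13,\frac13)$. A representation would have $M_0(r,1)>\frac12$ and $M_0(0,1-r)<\frac13$, contradicting continuity at $(0,1)$.
\end{example}

\begin{example}[Failure on the canonical state]
\label{ex:canonical}
Let $T=2$, $\cS=\{1,2\}$ and $\cC=[0,1]$. Put $\lambda=c_0(1-c_0)$. Let $U_2=c_1+\lambda c_2$ if $s_2=1$, and $U_2=c_2$ if $s_2=2$. In terms of the respective continuation vectors, let
\[
U_1=(2-c_0)c_1+(1+c_0)u_1+u_2,\qquad U_0=c_0+\tfrac12(u_1+u_2).
\]
This system has a full-history representation with linear aggregators. Of the hypotheses of Theorem~\ref{thm:aligned}, only nontriviality fails.

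For $0<c_0<1$, the interiors of the date-$1$ boxes $[c_1,c_1+\lambda]\times[0,1]$ cover $(0,1)^2$. By Lemma~\ref{lem:box}, any representing $M_1$ is therefore constant on the segment of the line $(1+c_0)u_1+u_2=1$ from $(0,1)$ to the diagonal. Its value at $(0,1)$ must be $1/(2+c_0)$, and by continuity this also holds for $c_0\in\{0,1\}$. For a given $s_1$, the histories with $c_0=0$ and $c_0=1$ are canonically equivalent: they have the same $U_2$, and $U_1=3c_1+f_+(2)$ at both. Since $\frac12\ne\frac13$, there is no representation on the canonical PA state.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For continuous preferences with finitely many shocks and compact consumption, risk congruence is exactly the behavioral content of the recursive model, over a finite or infinite horizon. Finite chains determine the infimal one-step error, but finitely refutable axioms cannot in general decide whether the error can be made zero. Under the conditions of Theorem~\ref{thm:aligned}, dynamic consistency and weak separability decide it.

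We have taken the belief and taste coordinates as given and allowed the aggregators to depend on the date. We leave open the selection of minimal coordinates and the extension to a continuum of shocks.

\appendix

\section{Mathematical Background}

The proofs use the following four published results.

\begin{thm}[Debreu \cite{debreu}]
\label{thm:debreu}
A complete and transitive relation with closed contour sets on a compact metric space has a continuous utility representation.
\end{thm}

\begin{thm}[Levin \cite{levin}]
\label{thm:levin}
Let $Q$ be a closed preorder on a compact metric space. There is a continuous real function $\Phi$ such that $pQq$ implies $\Phi(p)\le\Phi(q)$, with strict inequality if $qQp$ fails.
\end{thm}

\begin{thm}[Quotients \cite{engelking}]
\label{thm:quotient}
The quotient of a compact metric space by a closed equivalence relation is compact and metrizable. If $\pi$ is a continuous surjection between compact metric spaces, then every continuous map that is constant on the fibers of $\pi$ factors continuously through $\pi$.
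\end{thm}

\begin{thm}[Berge; see \cite{ab}]
\label{thm:berge}
The maximum of a jointly continuous function over a continuous correspondence with nonempty compact values is attained and is continuous in the parameter.
\end{thm}

\section{Construction of Aggregators}

This appendix contains four lemmas. The first two construct aggregators, and the last two concern orders on boxes.

\subsection{Risk and Time Aggregators}

\begin{lem}[Risk aggregator]
\label{lem:risk}
Let $Y$ be a compact metric space, $I$ a compact interval, and $Q$ a closed preorder on $Y\times I^\cS$. Suppose that

(a) $(y,u)Q(y,u')$ whenever $u\le u'$, and

(b) $(y,\bv')Q(y,\bv)$ fails whenever $v<v'$.

\noindent
Then there is a risk aggregator $M$ on $Y\times\R^\cS$ such that $M(p)<M(q)$ whenever $pQq$ holds, $qQp$ fails, and $p,q$ have the same first coordinate. If $Q$ contains $\sqsubseteq$, the restriction on the first coordinate can be dropped.
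\end{lem}

\begin{proof}
Take $\Phi$ from Theorem~\ref{thm:levin}. By (a) and (b), the continuous function $v\mapsto\Phi(y,\bv)$ is strictly increasing on $I$, and $\Phi(y,u)$ lies between its values at $\min_su_s$ and $\max_su_s$. So there is a unique $v=M^0(y,u)\in I$ with $\Phi(y,\bv)=\Phi(y,u)$. The function $M^0$ has a closed graph and takes values in a compact set, so it is continuous. It is normalized, and for fixed $y$ it is a strictly increasing transform of $\Phi$. If $Q$ contains $\sqsubseteq$, then $\Phi(y,\bv)$ does not depend on $y$, and neither does the transform. This gives monotonicity and the strict inequalities.

To extend $M^0$ we use the correction term from \cite[Appendix B]{haskell}. Let $r$ be the coordinatewise projection of $\R^\cS$ onto $I^\cS$, and put
\[
M(y,u)=M^0(y,r(u))+\frac1{|\cS|}\sum_s\bigl(u_s-r(u)_s\bigr).
\]
Both terms are continuous and nondecreasing in $u$, and $M(y,\bv)=v$ for all real $v$.
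\end{proof}

\begin{lem}[Time aggregator]
\label{lem:time}
Let $\Omega$ be a nonempty compact metric space and $(Z,d)$ a metric space. Let $\zeta:\Omega\to Z$ and $U,m:\Omega\to\R$ be continuous, and put
\[
e=\max\{U(\omega)-U(\omega'):\zeta(\omega)=\zeta(\omega'),\ m(\omega)\le m(\omega')\}\ge0.
\]
There is a continuous $W:Z\times\R\to\R$, nondecreasing in its last argument, such that $|U(\omega)-W(\zeta(\omega),m(\omega))|\le e/2$ for all $\omega$.
\end{lem}

\begin{proof}
Let $\rho(\omega;\xi,v)=d(\zeta(\omega),\xi)+(m(\omega)-v)^+$. For $r\ge0$ set
\[
\alpha(r)=\max\{U(\omega)-U(\omega')-e:\rho(\omega;\zeta(\omega'),m(\omega'))\le r\}.
\]
This function is bounded and nondecreasing, with $\alpha(0)=0$. Taking a convergent subsequence of maximizers shows that $\alpha(r)\to0$ as $r\downarrow0$. Hence $\beta(r)=\int_1^2\alpha(rx)\,dx$ is continuous and nondecreasing, with $\beta\ge\alpha$ and $\beta(0)=0$. Define
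\[
W(\xi,v)=\max_{\omega\in\Omega}\bigl\{U(\omega)-\beta(\rho(\omega;\xi,v))\bigr\}-e/2.
\]
It is continuous by Theorem~\ref{thm:berge}, and nondecreasing in $v$. At $(\xi,v)=(\zeta(\omega'),m(\omega'))$ the maximum is at least $U(\omega')$, by the choice $\omega=\omega'$. It is at most $U(\omega')+e$, because $\beta\ge\alpha$.
\end{proof}

We always apply this lemma to $\Omega=\cK_t\times\cF_t$, $U=U_t$, the context map $\zeta$, and $m(\omega)=M_t(p(\omega))$. Then $e=0$ if $M_t$ increases strictly along $\lhd$, and $e<\varepsilon$ if it increases strictly along $\lhd_\varepsilon$.

\subsection{Orders on Boxes}

\begin{lem}[Identification on a box]
\label{lem:box}
Let $a\ll b$, and let $F,M:[a,b]\to\R$ be continuous and nondecreasing. Suppose $F$ is strictly increasing in some coordinate, and $F(u)<F(u')$ implies $M(u)<M(u')$. Then $F$ and $M$ induce the same order.
\end{lem}

\begin{proof}
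Let $x(\lambda)=a+\lambda(b-a)$ for $\lambda\in[0,1]$. The function $F\circ x$ is strictly increasing, so each $u$ has a unique $\lambda$ with $F(u)=F(x(\lambda))$. If $\lambda<1$, then $M(u)<M(x(\lambda'))$ for all $\lambda'>\lambda$, so $M(u)\le M(x(\lambda))$. If $\lambda=1$, the same inequality holds by monotonicity. Symmetrically, $M(u)\ge M(x(\lambda))$. Thus equal values of $F$ give equal values of $M$.
\end{proof}

\begin{lem}[Gluing]
\label{lem:glue}
Let $B^i=[a^i,b^i]$, $i=1,\ldots,n$, have connected union $D$, and suppose $\{a^i\}$ and $\{b^i\}$ are each totally ordered. Let $F^i:B^i\to\R$ be continuous, nondecreasing, and strictly increasing in a coordinate $s$ common to all $i$. Suppose $F^i$ and $F^j$ induce the same order on $B^i\cap B^j$.

Call $(u,u')$ a \emph{link} if $u,u'\in B^i$ and $F^i(u)\le F^i(u')$ for some $i$. Call a continuous $g:D\to\R$ a \emph{scale} if it induces the order of $F^i$ on each $B^i$. Then a scale exists, and every scale $g$ has the following properties.

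(i) $g(u)\le g(u')$ if and only if a sequence of at most $n$ links leads from $u$ to $u'$.

(ii) $u\le u'$ implies $g(u)\le g(u')$, and $u\ll u'$ implies $g(u)<g(u')$.
\end{lem}

\begin{proof}
\emph{Step 1: Order the boxes.} Delete, one at a time, boxes contained in another box. This does not change $D$, the links, or the scales. For two remaining boxes, $a^i\le a^j$ implies $b^i\le b^j$, since $b^j\le b^i$ would give a containment. So we may number the boxes with both $a^i$ and $b^i$ nondecreasing in $i$. Then $a^{i+1}\le b^i$, since otherwise some coordinate would separate the first $i$ boxes from the others. Consequently
\[
O^i:=[a^{i+1},b^i]=B^i\cap B^{i+1}=(B^1\cup\cdots\cup B^i)\cap B^{i+1}.
\]

\step{Step 2: Existence} Start with $g=F^1$ on $B^1$, and suppose $g$ is a scale for the first $i$ boxes. On $O^i$ we have $g=\phi\circ F^{i+1}$, where $\phi$ is an increasing bijection between the compact intervals $F^{i+1}(O^i)$ and $g(O^i)$. Extend $\phi$ to an increasing homeomorphism of $\R$ and set $g=\phi\circ F^{i+1}$ on $B^{i+1}$. The two definitions agree on the intersection of their closed domains, so we obtain a scale for the first $i+1$ boxes.

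\step{Step 3: Property (i)} A scale is nondecreasing along links. Conversely, let $u\in B^i$, $u'\in B^j$ and $g(u)\le g(u')$. We show by induction that $|i-j|+1$ links suffice. This is clear if $i=j$. Since $a^{l+1}\in B^l$ and $b^l\in B^{l+1}$, both $g(a^l)$ and $g(b^l)$ are nondecreasing in $l$. Also $g(O^l)=[g(a^{l+1}),g(b^l)]$.

If $i<j$, choose $w\in O^i$ with $g(w)=\max\{g(u),g(a^{i+1})\}$. Then $g(w)\le g(u')$, because $g(a^{i+1})\le g(a^j)\le g(u')$. If $i>j$, then $g(a^i)\le g(u)\le g(b^j)\le g(b^{i-1})$, and we choose $w\in O^{i-1}$ with $g(w)=g(u)$. In both cases $(u,w)$ is a link and the induction hypothesis applies to $w$ and $u'$.

\step{Step 4: Property (ii)} Let $u\in B^i$, $u'\in B^j$ and $u\le u'$. If $i\ge j$, both points lie in $B^j$. If $i<j$, the coordinatewise maximum $w$ of $u$ and $a^{i+1}$ lies in $O^i$, and $u\le w\le u'$. By induction there is a nondecreasing sequence from $u$ to $u'$ whose consecutive terms share a box. So $g(u)\le g(u')$. If $u\ll u'$, then coordinate $s$ increases strictly at some step, and so does $g$.
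\end{proof}

\section{Proofs for Section~\ref{sec:rep} (Recursive Representation)}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: The axiom is ordinal.} Let $\bU'$ be another compatible system. Then $U'_{t+1}=\phi\circ U_{t+1}$ for a strictly increasing bijection $\phi$ between the two compact ranges. Interpolating linearly across gaps extends $\phi$ to an increasing homeomorphism between their convex hulls. Applied coordinatewise, it gives a homeomorphism between the two prospect spaces that preserves $\sqsubseteq$, $\lhd$ and the order of constant vectors. It therefore preserves $\sqsubseteq^*$ and Axiom~\ref{ax:rc}.

\step{Step 2: Necessity} Suppose Eq.~\eqref{eq:rec} holds. Since $W_t$ is nondecreasing, $p\lhd q$ implies $M_t(p)<M_t(q)$. The relation $\{(p,q):M_t(p)\le M_t(q)\}$ is thus a closed preorder containing $\sqsubseteq$ and $\lhd$, so it contains $\sqsubseteq^*$. Both kinds of pairs in Axiom~\ref{ax:rc} have $M_t(p)<M_t(q)$, so $q\sqsubseteq^*p$ fails for them. This proves (ii)$\Rightarrow$(i).

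\step{Step 3: Sufficiency} Suppose (i) holds, and fix any compatible $\bU$ and $t<T$. Lemma~\ref{lem:risk} applies to $Q={\sqsubseteq^*}$ and gives a risk aggregator that increases strictly along $\lhd$. Lemma~\ref{lem:time}, with $e=0$, gives a time aggregator satisfying Eq.~\eqref{eq:rec}. This proves (iii), which implies (ii) by Theorem~\ref{thm:debreu}.

\step{Step 4: Tightness} With unrestricted coordinates, replace $W_t(k,c,v)$ by its projection onto $[\underline U_t(k),\overline U_t(k)]$. This preserves continuity, monotonicity and Eq.~\eqref{eq:rec}. \qed

\section{Proofs for Section~\ref{sec:distance} (Distance)}

The relation $\lhd_\varepsilon$ is compact, as the continuous image of a compact set of pairs of life paths. Hence the $\varepsilon$-chains of any given length form a compact set.

\subsection{Proof of Theorem~\ref{thm:distance}}

\emph{Step 1: Lower bound.} Let $(W_t,M_t)$ have maximal error $r$, and let $\varepsilon>2r$. Suppose $\omega,\omega'$ witness $p\lhd_\varepsilon q$. If $M_t(q)\le M_t(p)$, monotonicity of $W_t$ gives $U_t(\omega')\le U_t(\omega)+2r$, a contradiction. By compactness there is $\eta>0$ such that $M_t(q)\ge M_t(p)+\eta$ whenever $p\lhd_\varepsilon q$. On prospects, $M_t$ takes values in $I_t$ and is nondecreasing for $\sqsubseteq$. So $\varepsilon$-chains have bounded length. It follows that $\delta_t\le2r$.

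\step{Step 2: A closed preorder} Let $\varepsilon>\delta_t$, so that $\varepsilon$-chains have bounded length. Write $pQq$ if $p\sqsubseteq q$, or if $p\sqsubseteq p^1$ and $q^n\sqsubseteq q$ for some $\varepsilon$-chain. This is a preorder. It is a finite union of compact sets, so it is closed.

No $\varepsilon$-chain has $q^n\sqsubseteq p^1$, since such a chain could be repeated indefinitely. Therefore $p\lhd_\varepsilon q$ implies that $pQq$ holds and $qQp$ fails. For $v<v'$, the relation $(y,\bv')Q(y,\bv)$ cannot hold by dominance. If it held through a chain, then $q^n\sqsubseteq(y,\bv)\sqsubseteq(y,\bv')\sqsubseteq p^1$, which is also impossible.

\step{Step 3: Upper bound} By Step 2 and Lemma~\ref{lem:risk}, some risk aggregator increases strictly along $\lhd_\varepsilon$. Lemma~\ref{lem:time} gives a time aggregator with error at most $\varepsilon/2$. Now let $\varepsilon\downarrow\delta_t$. \qed

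\subsection{Proof of Theorem~\ref{thm:cycles}}

\emph{Step 1: Independence of the state system.} The map $(h,u)\mapsto(\sigma_t(h),u)$ preserves $\sqsubseteq$ and $\lhd_\varepsilon$. So does $(k,u)\mapsto(\tau(k),u)$, for any right inverse $\tau$ of $\sigma_t$. Hence $\varepsilon$-chains of a given length exist on $\cK_t$ exactly when they exist on $\cH_t$. This proves (i).

\step{Step 2: Chains at one state} Repeating a cycle gives arbitrarily long chains with a fixed positive margin, so a cycle implies $\delta_t>0$. Conversely, suppose there is no cycle. A violation of dynamic consistency at date $t$ would be a cycle of length one, so Eq.~\eqref{eq:F} holds. Fix $\varepsilon>0$ and consider the compact set
\[
E=\{(k,c,u,w):u,w\in B(k,c),\ F(k,c,u)+\varepsilon\le F(k,c,w)\}.
\]
For $x\in\R^\cS$, let $E_x$ be the relatively open subset of $E$ on which
\[
a(k,c)\ll x\ll b(k,c),\qquad F(k,c,u)<F(k,c,x)<F(k,c,w).
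\]
Each box is connected and, by Assumption~\ref{as:nontrivial}, has dense interior. So the sets $E_x$ cover $E$, and some $N$ of them suffice.

Consider an $\varepsilon$-chain with steps $(k,u^i)\lhd_\varepsilon(k,w^i)$ at a single state $k$. Then $w^i\le u^{i+1}$. If its length exceeds $N$, two steps $i<j$ come from the same $E_x$. Omitting $k$, we obtain the cycle
\[
x\lhd w^i\le u^{i+1}\lhd\cdots\le u^j\lhd x.
\]
Hence every single-state $\varepsilon$-chain has length at most $N$.

\step{Step 3: Chains across states} Consider the pairs $(v,v')\in I_t^2$ such that some single-state $\varepsilon$-chain has $\bv\le u^1$ and $w^n\le\bv'$. By Step 2 they form a compact set. Each has $v<v'$, since otherwise the chain would be a cycle. So there is $\eta>0$ with $v'\ge v+\eta$ for all of them.

Split an arbitrary $\varepsilon$-chain into maximal single-state runs. At the $j$th change of state, dominance provides $v_j\in I_t$ with $w^i\le\bv_j\le u^{i+1}$. Then $v_{j+1}\ge v_j+\eta$, so the number of runs is bounded. Each run has length at most $N$. As $\varepsilon$ was arbitrary, $\delta_t=0$. This proves (ii).

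\step{Step 4: Shortest cycles with two shocks} Under the hypotheses of (iii), suppose there is a cycle at $k$, and take one of least length. We omit $k$. Dynamic consistency excludes a step $u\lhd w$ with $w\le u$, so the length is at least two. A step with $u\le w$ could be deleted. Therefore, in every shortest cycle, each step strictly raises one coordinate and strictly lowers the other.

The steps cannot all raise the same coordinate. So there are cyclically consecutive steps $u\lhd w\le u'\lhd w'$, revealed at consumptions $c$ and $c'$, with
\[
u_1<w_1,\quad u_2>w_2,\qquad u'_1>w'_1,\quad u'_2<w'_2.
\]
If $w'_1\ge w_1$, then $w\le w'$ and the second step can be deleted. If $u_2\le u'_2$, then $u\le u'$ and the first can be deleted. Hence $w'_1<w_1$ and $u'_2<u_2$.

\step{Step 5: Contradiction} The rectangle
\[
R=[\max\{u_1,w'_1\},\,w_1]\times[u'_2,\,\min\{u_2,w'_2\}]
\]
lies in the rectangle spanned by $u,w$ and in the one spanned by $u',w'$. Hence $R\subseteq B(c)\cap B(c')$. Its corner $x=(w_1,u'_2)$ satisfies $w\le x\le u'$, so $F(c,u)<F(c,x)$ and $F(c',x)<F(c',w')$.

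The left and top edges of $R$ form a path from its least point to its greatest point. This path contains a point $x'$ with $F(c,x')=F(c,x)$, and weak separability gives $F(c',x')=F(c',x)$. Replacing the two steps by $u\lhd x'\lhd w'$ gives another shortest cycle. But $x'$ shares a coordinate with $u$ or with $w'$, contrary to Step 4. So there is no cycle, and (iii) follows from (ii). \qed

\section{Proofs for Section~\ref{sec:aligned} (Weak Separability)}

\subsection{Proof of Theorem~\ref{thm:aligned}}

Fix $t<T$. Under dynamic consistency, Assumption~\ref{as:essential} says that for each $k$ the functions $F(k,c,\cdot)$ are strictly increasing in a coordinate that does not depend on $c$.

\step{Step 1: Necessity} A representation implies dynamic consistency, because both aggregators are monotone. By Lemma~\ref{lem:box}, $F(k,c,\cdot)$ and $M_t(k,\cdot)$ induce the same order on $B(k,c)$. The latter function does not depend on $c$, so weak separability holds. For the remaining steps, assume Axioms~\ref{ax:dc} and~\ref{ax:ws}.

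\step{Step 2: A finite set of consumptions} By compactness and Assumption~\ref{as:nontrivial}, the side lengths of the boxes $B(k,c)$ are bounded away from zero. By uniform continuity of $a$ and $b$, there is $r>0$ such that, for all $k$, the boxes $B(k,c)$ and $B(k,c')$ meet whenever $c$ and $c'$ are within distance $2r$. Choose a finite $C_0\subseteq\cC$ whose open $r$-balls cover $\cC$.

Let $C'\supseteq C_0$ be finite. Since $\cC$ is connected, the intersection graph of the $r$-balls centered in $C'$ is connected. So $\bigcup_{c\in C'}B(k,c)$ is connected, and Lemma~\ref{lem:glue} applies to these boxes for every $k$.

\step{Step 3: The order at one state} Let $D_k=\bigcup_{c\in\cC}B(k,c)$. Write $u\preceq_ku'$ if finitely many links, in any of these boxes, lead from $u$ to $u'$. We claim that every scale $g$ for a finite $C'\supseteq C_0$ represents $\preceq_k$ on its domain.

If $g(u)\le g(u')$, then $u\preceq_ku'$ by Lemma~\ref{lem:glue}(i). Conversely, suppose $u\preceq_ku'$. Enlarge $C'$ to a finite set $C''$ that includes the consumptions used by the links, and take a scale $g''$ for $C''$. Then $g''(u)\le g''(u')$. The restriction of $g''$ is a scale for $C'$, so Lemma~\ref{lem:glue}(i) joins $u$ to $u'$ by links from $C'$. Hence $g(u)\le g(u')$, which proves the claim.

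Given $u\in B(k,c)$ and $u'\in B(k,c')$, apply the claim and Lemma~\ref{lem:glue} with $C'=C_0\cup\{c,c'\}$. We obtain:

(a) on each $B(k,c)$, the relation $\preceq_k$ is the order of $F(k,c,\cdot)$;

(b) on $D_k$, $u\le u'$ implies $u\preceq_ku'$, and $u\ll u'$ excludes $u'\preceq_ku$;

(c) whenever $u\preceq_ku'$, at most $|C_0|+2$ links are needed.

\step{Step 4: Joint closedness} The triples $(k,u,u')$ such that $(u,u')$ is a link at $k$ form a compact set. The bound in (c) does not depend on $k$, so $\{(k,u,u'):u\preceq_ku'\}$ is compact. On $\cK_t\times I_t^\cS$, put $(k,u)Q(k',u')$ if $k=k'$ and
\[
u\le u'\quad\text{or}\quad u\le w\preceq_kw'\le u'\ \text{ for some }w,w'\in D_k.
\]
This relation is closed. By (b), it is a preorder and coincides with $\preceq_k$ on $D_k$. If $(k,\bv')Q(k,\bv)$ with $v<v'$, then $\bv'\le w\preceq_kw'\le\bv$ for some $w,w'$. Thus $w'\ll w$, contrary to (b).

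\step{Step 5: Representation and uniqueness} By Step 4, Lemma~\ref{lem:risk} applies. By (a), the resulting risk aggregator increases strictly along $\lhd$. Lemma~\ref{lem:time} then gives Eq.~\eqref{eq:rec}. Finally, by Step 1, any representing $M_t(k,\cdot)$ restricts to a scale for every finite $C'\supseteq C_0$. By Step 3 it represents $\preceq_k$ on $D_k$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

\emph{Step 1: Construction.} First suppose $a_1$ is strictly decreasing and $a_2$ is strictly increasing. Choose increasing homeomorphisms $\psi_1,\psi_2$ of $\R$ with $\psi_1(a_1(c))=-c$ and $\psi_2(a_2(c))=c$. Write $x_i=\psi_i(u_i)$ and $\ell=2x_1+x_2$. On $B(c)$ we have $x_1\ge-c$ and $x_2\ge c$, so $\ell^-\le x_2$. On $B(0)$ we have $\ell\ge0$. Define $U_0$ through
\[
F(c,u)=2c+\ell^+-c\,\ell^-/x_2,
\]
where the last term is zero if $c=0$. That term is at most $c$ in absolute value, so $F$ is continuous.

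\step{Step 2: Parts (i) and (ii)} For $\varepsilon>0$ define, on all of $\R^\cS$,
\[
G_\varepsilon(u)=\ell^+-\frac{\ell^-}{\max\{x_2,\varepsilon\}},\qquad F_\varepsilon(c,u)=2c+G_\varepsilon(u)^+-c\,G_\varepsilon(u)^-.
\]
The function $G_\varepsilon$ is continuous, nondecreasing, and strictly increasing in $u_1$. If $c\notin(0,\varepsilon)$, then $F(c,\cdot)=F_\varepsilon(c,\cdot)$ on $B(c)$, and this function induces the order of $G_\varepsilon$ there. One $\varepsilon$ serves any finite set of consumptions. This gives dynamic consistency, weak separability and an essential shock. Compensated monotonicity follows from $G_\varepsilon^-\le1$ on every box.

The map $\phi(v)=G_\varepsilon(\bv)$ is an increasing homeomorphism of $\R$. So $F_\varepsilon$ has the recursive representation $M=\phi^{-1}\circ G_\varepsilon$ and $W(c,v)=2c+\phi(v)^+-c\,\phi(v)^-$. For small $\varepsilon$ it agrees with $F$ on any given finite set of life paths.

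\step{Step 3: Part (iii)} Suppose a representation exists, with risk aggregator $M$. For $\alpha\in\{\frac23,\frac34\}$ and $r\ge0$, let $u^\alpha(r)$ be the vector with $(x_1,x_2)=(-\alpha r,r)$ whose other coordinates are those of the center of $B(0)$. Since $a(0)\ll b(0)$, there is $r_0\in(0,1)$ such that $u^\alpha(r)$ is interior to $B(c)$ whenever $0<r<r_0$ and $\alpha r<c<r$. For such $r$ and $c$,
\[
F(c,u^\alpha(r))=(3-2\alpha)c.
\]
This value does not depend on $r$. By Lemma~\ref{lem:box}, $M(u^\alpha(r))$ is locally constant on $(0,r_0)$. By continuity it equals $M(u^\alpha(0))$, which does not depend on $\alpha$. But for $\frac34r<c<r$, the box $B(c)$ reveals $u^{3/4}(r)\lhd u^{2/3}(r)$, so the two values of $M$ differ. This is a contradiction.

\step{Step 4: The case of $b$} Suppose instead that $b_1$ is strictly increasing and $b_2$ is strictly decreasing. Take decreasing homeomorphisms with $\psi_1(b_1(c))=-c$ and $\psi_2(b_2(c))=c$. The inequalities for $x_1,x_2$ in Step 1 still hold. Use $F=2c-\ell^++c\,\ell^-/x_2$ and $F_\varepsilon=2c-G_\varepsilon^++c\,G_\varepsilon^-$. Steps 2 and 3 then apply with $-G_\varepsilon$ as the nondecreasing function. The displayed value becomes $(1+2\alpha)c$, which reverses the final ranking and gives the same contradiction. \qed

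\section{Proofs for Section~\ref{sec:dp} (Dynamic Programming)}

\subsection{Proof of Theorem~\ref{thm:dp}}

\emph{Step 1: Truncation.} Fix $k\in\cK_t$, $f\in\cF_t$ and $n>t$. Under $f$, each shock sequence $\mathbf s\in\cS^{n-t}$ leads to a state $k_{\mathbf s}\in\cK_n$. Given numbers $v=(v_{\mathbf s})$, let $R(k,f;v)$ be the result of running Eq.~\eqref{eq:rec} backward along $f$ from these date-$n$ values. It is nondecreasing in $v$.

If $v_{\mathbf s}=\overline U_n(k_{\mathbf s})$ for all $\mathbf s$, then $R(k,f;v)$ is the utility of a plan that follows $f$ before date $n$ and a best plan afterward. The same holds for $\underline U_n$ and worst plans. Therefore
\begin{equation}
\label{eq:trunc}
|R(k,f;v)-U_t(k,f)|\le\eta_{t,n}\quad\text{if }\underline U_n(k_{\mathbf s})\le v_{\mathbf s}\le\overline U_n(k_{\mathbf s})\text{ for all }\mathbf s.
\end{equation}
We write $R(k,f;G)$ when $v_{\mathbf s}=G(k_{\mathbf s})$.

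\step{Step 2: Value iteration} Let $k=\sigma_t(h)$, let $G$ be admissible, and write $\cB_{t,n}=\cB_t\cdots\cB_{n-1}$. For every policy $\varphi$, backward induction and monotonicity give $R(k,f^\varphi[h];G)\le\cB_{t,n}G(k)$. By Eq.~\eqref{eq:trunc}, $J_t(h)\le\cB_{t,n}G(k)+\eta_{t,n}$.

By Theorem~\ref{thm:berge}, the iterates of $\overline U_n$ are continuous and their suprema are attained. Use the maximizers at dates $t,\ldots,n-1$ and arbitrary feasible choices at other dates. The resulting policy $\varphi$ satisfies
\[
\cB_{t,n}G(k)\le\cB_{t,n}\overline U_n(k)=R(k,f^\varphi[h];\overline U_n)\le J_t(h)+\eta_{t,n}.
\]
So the continuous functions $\cB_{t,n}\overline U_n$ converge uniformly to a function $J_t^*$ with $J_t=J_t^*\circ\sigma_t$, and (i) follows.

\step{Step 3: Bellman recursion and verification} The aggregators are uniformly continuous on compact sets. We may therefore let $n\to\infty$ in $\cB_{t,n}\overline U_n=\cB_t(\cB_{t+1,n}\overline U_n)$ to get $J_t^*=\cB_tJ_{t+1}^*$. Each $J_t^*$ is admissible by the definition of $J_t$. Any admissible solution satisfies $G_t=\cB_{t,n}G_n$ for all $n>t$, so it equals $J_t^*$ by (i).

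The suprema are attained by continuity. If $\varphi$ selects maximizers at every state and date, then $J_t^*(k)=R(k,f^\varphi[h];J_n^*)$ for all $n>t$. By Eq.~\eqref{eq:trunc}, $J_t^*(k)=U_t(h,f^\varphi[h])$. This proves (ii).

\step{Step 4: Tight aggregators} Tightness makes every solution of the Bellman recursion admissible. Likewise, let $\{V_t\}$ solve Eq.~\eqref{eq:rec}, with continuation vectors computed from $V_{t+1}$. Then $\underline U_n(k')\le V_n(k',g)\le\overline U_n(k')$ for all $k'$ and $g$. Since $V_t(k,f)$ is obtained by running the recursion backward from values of $V_n$, Eq.~\eqref{eq:trunc} gives $|V_t-U_t|\le\eta_{t,n}$ for all $n>t$. This proves (iii). \qed

\section{Proofs for Section~\ref{sec:examples} (Examples)}

\subsection{Proof of Proposition~\ref{prop:rich}}

Parts (i) and (iii) of \cite[Assumption 3.6]{haskell} make every plan indifferent at $h$ to a plan with the same current consumption and a constant continuation vector. Apply this to a plan that attains $b(h,c)$. The resulting constant vector satisfies $\bv\le b(h,c)$ and $F(h,c,\bv)=F(h,c,b(h,c))$. Strict monotonicity gives $\bv=b(h,c)$. The argument for $a(h,c)$ is symmetric. \qed

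\section{Glossary of Notation}

\begin{center}
\small
\begin{tabular}{p{0.25\textwidth}p{0.66\textwidth}}
\textbf{Symbol} & \textbf{Description}\\
\hline
$\cK_t,\ \sigma_t,\ \Gamma_t$ & State space, summary map and transition.\\
$y_t,\ z_t$ & Belief and taste coordinates.\\
$\underline U_t,\ \overline U_t$ & Worst and best utility at a state.\\
$\tilde u,\ a,\ b,\ B$ & Continuation vector, its extreme values, and the box between them.\\
$p(\omega),\ \zeta(\omega)$ & Prospect and context of a life path.\\
$\sqsubseteq,\ \lhd,\ \lhd_\varepsilon$ & Dominance, revealed improvement, and improvement with margin $\varepsilon$.\\
$\sqsubseteq^*$ & Smallest closed preorder containing $\sqsubseteq$ and $\lhd$.\\
$\delta_t$ & Chain index.\\
$F,\ W_t,\ M_t$ & Joint, time and risk aggregators.\\
$\cB_t,\ \eta_{t,n}$ & Bellman operator and truncation error.
\end{tabular}
\end{center}

\end{document}
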